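# How Many Layers Does a Narrow Transformer World Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An Actions World Model predicts states from actions alone, so its gradient paths are only as long as its network is deep. This shortens them only if the depth need not grow with the horizon $H$. One layer suffices when it is wide enough to copy every action, but it is unclear whether a narrow model can avoid unrolling nonlinear dynamics. We show that it can. For every deterministic Markov decision process with continuous dynamics on $\mathbb R^n$ and actions in $[-1,1]^m$, a causal softmax transformer with seven layers and width $O((n+m)^3\log^2H)$ predicts all states to any accuracy, uniformly over action sequences. For continuously differentiable dynamics, twelve layers and width $O_{n,m}((\log H)^{2n+1})$ also reproduce the action Jacobians, and hence the policy gradients. In contrast, two layers require width $\Omega(\sqrt{H/\log H})$ on a fixed four-dimensional system. These results concern representation in real arithmetic. Width means embedding dimension, while the weights and the hidden sizes of the tokenwise MLPs are unrestricted.

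## 1 Introduction

Differentiating a return through a simulator sends the gradient through as many as $H-1$ transitions. Ma et al. (2024) observed that a transformer world model inherits these long paths whenever it reads its own state predictions. They proposed Actions World Models (AWMs), which read only the initial state and the actions, and bounded the policy gradient of one attention layer by $O(H^3)$.

Their analysis does not require the model to be accurate. An accurate AWM must compose $H-1$ nonlinear maps internally, so the long paths might reappear as depth. Known shortcuts compress a stretch of time into a transition table or a matrix, and generally use logarithmic depth (Liu et al., 2023; Heo et al., 2026). Nonlinear dynamics offer no such summary of bounded dimension. This leaves a basic question: *can a narrow AWM be accurate for arbitrary dynamics while its gradient paths have bounded length?*

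The notion of accuracy matters. Given enough precision, a network can quantize the actions, pack them into one real number, and look up the answer. Such a model is useless for backpropagation. Its derivative vanishes inside each quantization cell, and its predictions are uncontrolled near cell boundaries, where a policy is free to go. We therefore ask for accuracy on every action sequence, first for states and then for Jacobians.

We first show that unlimited precision does not make this easy. On one smooth system, every two-layer model needs polynomial width, even to reach constant error.

Our main result is that seven layers reduce the width to $O(\log^2H)$ for every continuous system of fixed dimension. The construction lets the positions of the quantization boundaries encode a proposed state trajectory. If the actions avoid the boundaries, the model can decode them all. If an action hits a boundary, its low-order digits spell out that trajectory, which the model can verify in parallel instead of simulating.

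Finally, for continuously differentiable dynamics, five more layers make the Jacobians accurate at polylogarithmic width. As a matter of representation, the long gradient paths can thus always be removed, with an arbitrarily small change in the policy gradient. Our constructions pay for this with very large MLPs and weights.

## 2 Background

**Problem definition.** We consider deterministic dynamics $s_{t+1}=f(s_t,a_t)$ with $s_t\in\mathbb R^n$ and $a_t\in\mathcal A=[-1,1]^m$. The initial state $s_1$ and the horizon $H\ge2$ are fixed. For $a\in\mathcal A^{H-1}$, let $s_t(a)$ be the true state and $\hat s_t(a)$ the prediction of an AWM $g$.

Given a reward $r$ and a policy $\pi_\theta$, Ma et al. roll out $a_k=\pi_\theta(\hat s_k)$ and stop the gradient at the policy input. This gives

$$
\nabla_\theta J^g=\sum_{t=1}^H\sum_{k<t}\frac{\partial r(\hat s_t)}{\partial \hat s_t}\,\frac{\partial\hat s_t}{\partial a_k}\,\frac{\partial\pi_\theta(\hat s_k)}{\partial\theta}.\tag{1}
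$$

The simulator's gradient $\nabla_\theta J^f$ is the same expression with $s$ in place of $\hat s$.

**Transformer AWMs.** Token $t\in\{1,\dots,H-1\}$ has input $(t,a_t)$. Token $0$ has input zero and stands for the initial state. An MLP embeds each token in $\mathbb R^d$. Each of $L$ layers then applies causal multi-head softmax attention and a tokenwise MLP, both with residual connections. The head dimensions sum to $d$. A linear readout at token $t$ gives $\hat s_{t+1}$, and $\hat s_1=s_1$.

We call $L$ the *depth* and $d$ the *width*. Each MLP has one hidden $\tanh$ layer of any finite size. Weights are arbitrary real numbers, and there is no layer normalization.

## 3 State Prediction with Two-Layer Actions World Models

Consider the state $(u,x,z)\in\mathbb R\times\mathbb R\times\mathbb C$, initially zero. An action $(\alpha,\beta,\gamma)\in[-1,1]^3$ updates it by

$$
u'=\alpha,\qquad x'=x+\pi u\beta,\qquad z'=e^{ix}z+\gamma.\tag{2}
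$$

The first two action coordinates set a rotation speed, and the third pushes a rotating point. The action Jacobians of this system grow only polynomially with $H$. All proofs are in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ such that, if $H\ge Cd^2\log(2d)$, every transformer AWM of depth two and width $d$ for system (2) satisfies*

$$
\max_a\|\hat s_H(a)-s_H(a)\|\ge1.
$$

*This remains true if the MLPs are replaced by arbitrary continuous maps.*

The proof hides the rotation speed from the first layer. The tokens carrying the pushes must then summarize their effect without knowing the speed, and a short continuous summary cannot serve every speed.

One might expect each further layer to resolve just one more such dependency, giving a polynomial lower bound at every fixed depth. The next section shows that this is false.

## 4 Policy Gradients with Constant-Depth Actions World Models

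### 4.1 Seven Layers Predict Any Continuous Markovian System

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every continuous $f:\mathbb R^n\times\mathcal A\to\mathbb R^n$, initial state, horizon $H\ge2$ and $\varepsilon>0$, some transformer AWM of depth seven and width at most $C(n+m)^3\log^2H$ satisfies*

$$
\max_{t\le H}\ \max_a\|\hat s_t(a)-s_t(a)\|\le\varepsilon.
$$

Neither depth nor width depends on $\varepsilon$ or on the stability of $f$.

The construction uses a large family of shifted quantizers, indexed by *keys*, whose boundary regions are disjoint. A token can *probe* an earlier interval with a key of its choice. The probe recovers all actions in the interval approximately, unless some action lies near a boundary of that key. Such an action *claims* the key.

To predict a state, we split its past into $O(\log H)$ blocks of decreasing length. We first arrange that any single block can be evaluated at any starting state in one layer. Evaluating the blocks in order would still take logarithmic depth.

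To avoid this, we assign a key to every proposed sequence of states at the first $i$ block endpoints. A token that claims such a key checks all $i$ transitions simultaneously. Now consider the first $i$ for which no correct proposal is claimed. A correct proposal of length $i-1$ is available, and one block evaluation extends it to length $i$. Its key is unclaimed, so a probe with that key skips to the end of the sequence.

The proof makes these choices continuously. The Markov property enters through the dimension of a proposal, which is only $O(n\log H)$.

### 4.2 Twelve Layers Recover the Policy Gradient

The model of Theorem 2 switches rapidly between probes, so its derivatives may be inaccurate. Two correction steps remove this defect.

**Theorem 3.** *For every continuously differentiable $f$, initial state, $H\ge2$ and $\varepsilon>0$, some transformer AWM of depth twelve and width at most $C_{n,m}(\log H)^{2n+1}$ satisfies*

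$$
\max_{t\le H}\ \max_a\left(\|\hat s_t(a)-s_t(a)\|+\left\|\frac{\partial\hat s_t}{\partial a}-\frac{\partial s_t}{\partial a}\right\|\right)\le\varepsilon.
$$

*The constant $C_{n,m}$ depends only on $n$ and $m$.*

**Corollary 1.** *Suppose also that $r$ and $(\theta,s)\mapsto\pi_\theta(s)\in\mathcal A$ are continuously differentiable, and let $\Theta$ be compact. The model in Theorem 3 can be chosen so that*

$$
\max_{\theta\in\Theta}\|\nabla_\theta J^g-\nabla_\theta J^f\|\le\varepsilon.
$$

Every path from a reward to an action in (1) now crosses at most twelve layers, at any horizon. Short paths do not by themselves make gradients small. For $s_{t+1}=2s_t+a_t$, this model has a Jacobian entry close to $2^{H-2}$. There is no conflict with the $O(H^3)$ bound of Ma et al., which holds the weights fixed as $H$ grows.

## 5 Related Work

**Shortcuts for state tracking.** Liu et al. (2023) simulate finite automata in logarithmic depth, and solvable ones in constant depth. Heo et al. (2026) develop a Lie-algebraic counterpart for recurrences that are affine in the state, and discuss its meaning for world models. Theorem 2 needs neither a finite state space nor algebraic structure. Unlike the automata constructions, it gives no polynomial bound on the number of parameters.

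**Universal approximation.** Quantizing and packing tokens underlies the $L^p$ universality theorem of Yun et al. (2020), which Kajitsuka and Sato (2024) reduce to one attention layer. These results allow exceptional input regions. Furuya et al. (2025; 2026) prove uniform approximation results that include causal models and hold across context lengths. Our concern is a simultaneous bound on depth and width. Shifted quantizers with disjoint boundary regions come from Kolmogorov (1957). His representation of a function of $N$ variables uses $2N+1$ sums that each read all the variables. Under a causal mask, only the last token can form such sums, so a direct implementation has linear width.

**Lower bounds.** Chen et al. (2024) prove polynomial lower bounds on width times precision at every fixed depth, for a function composition task. Kozachinskiy (2025) treats one layer with infinite precision. Theorem 1 follows the use of the Borsuk–Ulam theorem for sum pooling by Wagstaff et al. (2022), through a version for products of spheres of the kind used by Ramos (1996).

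**Parallel simulation.** Evaluating time blocks from guessed starting states goes back to Nievergelt (1964). Our last correction is a Newton step on the trajectory, as in Lim et al. (2024). Extracting useful information from a failed compression is similar in spirit to the compress-or-random arguments of catalytic computation (Cook et al., 2025).

## 6 Conclusions and Limitations

For continuously differentiable deterministic dynamics of fixed dimension with bounded actions, AWMs of polylogarithmic width can reproduce the simulator's policy gradient through paths of bounded length. For uniform state prediction, the worst-case width falls from polynomial at depth two to $O(\log^2H)$ at depth seven. We do not determine the depth at which this change occurs, and we do not claim that $\log^2H$ is optimal.

The constructions are not practical. Their MLPs decode exponentially many action sequences, they need high precision, and their weights depend on $f$, $H$ and $\varepsilon$. Nothing here shows that training finds them. They do show that any proof that AWMs of this width need growing depth must use a further restriction, such as precision, weight size or MLP size.

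## References

- L. Chen, B. Peng and H. Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
- J. Cook, J. Li, I. Mertz and E. Pyne. The structure of catalytic space: capturing randomness and time via compression. STOC, 2025.
- T. Furuya, M. de Hoop and G. Peyré. Transformers are universal in-context learners. ICLR, 2025.
- T. Furuya, M. de Hoop and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
- G. Heo, T. Ngotiaoco, K. Irie, S. Gershman and B. Sabatini. Why depth matters in parallelizable sequence models: a Lie algebraic view. arXiv:2603.05573, 2026.
- T. Kajitsuka and I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR, 2024.
- A. Kolmogorov. On the representation of continuous functions of several variables by superposition of continuous functions of one variable and addition. Dokl. Akad. Nauk SSSR, 1957.
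- A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195, 2025.
- Y. H. Lim, Q. Zhu, J. Selfridge and M. F. Kasim. Parallelizing non-linear sequential models over the sequence length. ICLR, 2024.
- B. Liu, J. Ash, S. Goel, A. Krishnamurthy and C. Zhang. Transformers learn shortcuts to automata. ICLR, 2023.
- M. Ma, T. Ni, C. Gehring, P. D'Oro and P.-L. Bacon. Do transformer world models give better policy gradients? arXiv:2402.05290, 2024.
- J. Nievergelt. Parallel methods for integrating ordinary differential equations. Communications of the ACM, 1964.
- A. Pinkus. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999.
- E. Ramos. Equipartition of mass distributions by hyperplanes. Discrete & Computational Geometry, 1996.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne and I. Posner. Universal approximation of functions on sets. JMLR, 2022.
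- C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi and S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $v^1,\dots,v^k\in S^{N-1}$ and $y\in S^{R-1}$ be variables. For each $r$, take $N-1$ continuous real functions of $(v^r,y)$, each odd in $v^r$ and either even or odd in $y$. Take also at most $R-1$ continuous real functions that are odd in $y$ and even in every $v^r$. All these functions have a common zero.*

*Proof.* Pad the last family to size $R-1$ with zero functions. The functions form a section of a sum of line bundles over $(\mathbb{RP}^{N-1})^k\times\mathbb{RP}^{R-1}$. The mod 2 cohomology of this space is generated by $w_1,\dots,w_k,w$, with relations $w_r^N=w^R=0$. The top Stiefel–Whitney class of the bundle is

$$
w^{R-1}\prod_{r=1}^k\prod_{j=1}^{N-1}(w_r+b_{rj}w)=w^{R-1}\prod_{r=1}^kw_r^{N-1}\ne0,
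$$

where $b_{rj}\in\{0,1\}$ records parity in $y$. Hence the section has a zero. ∎

*Proof of Theorem 1.* Put $D=2d$. In layer $\ell$, the softmax numerators and denominators at token $t$ form a sum $\sum_{j\le t}\psi_\ell(h_t,h_j)\in\mathbb R^D$, where the $h_j$ are the incoming token states and $\psi_\ell$ is continuous. The next token state is a continuous function of $h_t$ and this sum.

Let $R=2^k$ be the least power of two above $2D$, and let $N=2(2R+1)D+1$. Given $v^r\in S^{N-1}$, $y\in S^{R-1}$ and signs $\sigma_1,\dots,\sigma_k$, use the following actions in order:

1. For $r=1,\dots,k$ and $j=1,\dots,N$, the pair $(v^r_j,0,0)$, $(0,\sigma_r2^{-r}v^r_j,0)$.
2. For $j=1,\dots,R$, the push $(0,0,y_j)$.
3. One zero action.

There are $O(d^2\log(2d))$ actions. Prepend zeros to reach length $H-1$. The final state has

$$
x=\pi\sum_r\sigma_r2^{-r},\qquad z=\sum_jy_je^{i(R+1-j)x}.
$$

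As $\sigma$ varies, $x$ takes $R$ equally spaced values on the circle. The mean of $|z|^2$ is therefore $\|y\|^2=1$.

For each $r$, the first members of the pairs contribute some $G(h,v^r)\in\mathbb R^D$ to the first-layer sum of a later token with embedding $h$. The second members contribute some $G'(h,\sigma_rv^r)$. Require

$$
G(h,v^r)=G(h,-v^r),\qquad G'(h,v^r)=G'(h,-v^r)
$$

for $2R+1$ embeddings $h$: those of the push tokens with inputs $\pm y_j$, and that of the last token. These are $N-1$ equations, odd in $v^r$. Taking sums and differences over $\pm y_j$ makes each even or odd in $y$.

Next, compute the first-layer states of the last $R+1$ tokens with every $G$ and $G'$ replaced by its even part in $v^r$. Denominators remain positive. Let $\Psi(v,y)\in\mathbb R^{2D}$ be the resulting contribution of the push tokens to the last token's sums in both layers. It is even in every $v^r$ and independent of $\sigma$. Require $\Psi(v,y)=\Psi(v,-y)$. These are $2D\le R-1$ equations, odd in $y$.

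Lemma 1 gives a common solution. At this solution, taking even parts changes nothing, for any $\sigma$. Choose $\sigma$ with $|z|\ge1$ and replace $y$ by $-y$. Tokens before the pushes are unaffected, by causality. The equations for $\Psi$ then show that the last token's state is unchanged after each layer. The prediction is thus the same, while the true $z$ changes sign. One of the two errors is at least $1$. ∎

### A.2 Range Sums by Softmax Attention

We describe the constructions as programs in which token $t$ keeps a vector $z_t\in\mathbb R^w$ that includes $t$.

A *slot* is a finite family $(v_r)$ of smooth functions on $\mathbb R^w$ with pairwise disjoint closed supports. Given slots $(u_p)$ and $(v_r)$ indexed by subsets of $\mathbb Z^4$, a *range sum* delivers to token $t$ the number

$$
\sum_{j=1}^t\sum_{p,r}u_p(z_t)\,v_r(z_j)\,\mathbf 1[r\le p],\tag{3}
$$

where the inequality is coordinatewise. A *program of size $w$* starts with a smooth tokenwise map of $(t,a_t)$. Each *round* performs at most $w$ range sums and then another smooth tokenwise map.

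**Lemma 2.** *A program of size $w$ with $L$ rounds can be approximated arbitrarily well in $C^1(\mathcal A^{H-1})$ by transformers of depth $L$ and width $O(Lw)$.*

*Proof.* Choose smooth maps $P,R:\mathbb R^w\to\mathbb R^4$ that equal $p$ on the support of $u_p$ and $r$ on the support of $v_r$, respectively. Use the logit

$$
\ell_{tj}=-\sum_{i=1}^4\gamma^{R_i(z_j)-P_i(z_t)-1/2}.
$$

This is an inner product of four-dimensional features of $z_t$ and $z_j$. Give token $0$ logit $0$ and value $(0,1)$. Give token $j\ge1$ the value $(\sum_rv_r(z_j),0)$.

The second coordinate of the attention output lies in $[1/H,1]$. Divide the first coordinate by it and multiply by $\sum_pu_p(z_t)$. The result is exactly (3) with each indicator replaced by the constant $\exp(-\sum_i\gamma^{r_i-p_i-1/2})$. These constants tend to the indicators as $\gamma\to\infty$, so the convergence holds in $C^1$ on compact sets.

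Such convergence is preserved by composition. Fix a large $\gamma$, and then replace the tokenwise maps by one-hidden-layer $\tanh$ networks, which are dense in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1). Writing each result into fresh coordinates accommodates the residual connections. ∎

**Conventions.** A token with slot $(v_r)$ *holds label $r$ with weight $v_r(z_t)$*. Products of slots are slots. The position $t$ can be treated as a label by using bump functions around the integers.

A sender may publish a multiple of its weight at an integer address $b$ determined by its label. Using the index $(j,-j,b,-b)$ in (3), a receiver can total these numbers over an interval of positions and an interval of addresses. Both intervals may depend on a label that the receiver holds. For this, take the $u_p$ to be cutoffs with disjoint supports that equal $1$ on the supports of the corresponding weights. The answer is exact whenever the receiver's weight is nonzero. One range sum is needed for each receiving slot, sending slot and published scalar.

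Anything computed for a label of weight zero will be multiplied by zero. Whenever a quotient has nonzero weight, its denominator will be at least $1/4$. We can therefore implement division by a globally smooth map.

**Soft rounding.** Triangulate $\mathbb R^D$ by the simplices with vertices $v,\ v+e_{\sigma(1)},\ v+e_{\sigma(1)}+e_{\sigma(2)},\dots$, where $v\in\mathbb Z^D$ and $\sigma$ is a permutation. Take a smooth partition of unity $(\varphi_v)$, invariant under integer translations, with $\varphi_v$ supported in the open star of $v$. Then $\varphi_v(x)>0$ implies $\|x-v\|_\infty<1$.

Color $v$ by its coordinate sum modulo $D+1$. Distinct vertices of one color share no simplex, so their open stars are disjoint. Thus $D+1$ slots suffice to hold each grid point $\eta v$ of a bounded region with weight $\varphi_v(x/\eta)$. We call this *softly rounding $x$ to $\eta\mathbb Z^D$*.

Finally, fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$.

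### A.3 Probes

Fix $\eta>0$ and keys $\kappa\in\{0,\dots,Q-1\}$. Number the scalar action coordinates $a_\nu$ in time order, and softly round each to $\delta\mathbb Z$, where $\delta=\eta/(2Q)$. If coordinate $\nu$ holds $\delta i$ with weight $p_{\nu i}$, we say that it makes a *claim* of weight $p_{\nu i}$ on the key $\lfloor i/2\rfloor\bmod Q$. Each coordinate makes at most two claims, of total weight one.

For an interval $I$ of tokens, define

$$
e(I,\kappa)=\text{total weight of the claims on $\kappa$ in $I$},\qquad w(I,\kappa)=\chi(1-e(I,\kappa)).
$$

Then $w=1$ if $e\le1/2$, and $w=0$ if $e\ge3/4$.

**Lemma 3.** *On the open set where $e(I,\kappa)<1$, there is a locally constant approximation $a^\kappa$ of the actions in $I$, with error at most $3\eta$ in each coordinate. A token at or after the end of $I$ that holds $(I,\kappa)$ can compute $e(I,\kappa)$, and $a^\kappa$ on this set, in one round with $O(m)$ range sums. It stores $a^\kappa$ as one number and can evaluate any smooth function of $a^\kappa$ and its other registers.*

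*Proof.* Define

$$
D_\kappa(i)=\left\lfloor\frac{i-2\kappa-1}{2Q}\right\rfloor=\left\lfloor\frac{i}{2Q}\right\rfloor-\mathbf 1[(i\bmod2Q)\le2\kappa].
$$

If $p_{\nu i}>0$, then $|\eta D_\kappa(i)-a_\nu|\le3\eta$.

We have $D_\kappa(i)\ne D_\kappa(i+1)$ only if $i\equiv2\kappa\pmod{2Q}$. A coordinate holding both of these integers claims $\kappa$ with total weight one. So when $e(I,\kappa)<1$, each

$$
d_\nu=\sum_ip_{\nu i}D_\kappa(i)
$$

with $\nu$ in $I$ is an integer. It is continuous, hence locally constant. Put $a^\kappa_\nu=\eta d_\nu$.

Choose an integer $B>2\max|D_\kappa(i)|$, where the maximum is over all keys and relevant $i$. The code $\sum_{\nu\text{ in }I}B^\nu d_\nu$ determines all the $d_\nu$. By the second formula for $D_\kappa$, it is obtained from $O(m)$ range sums with address $i\bmod2Q$. The same holds for $e(I,\kappa)$. There are finitely many valid codes, so bump functions around them implement any decoder smoothly. ∎

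The lemma applies equally to any other bounded real inputs carried by the tokens.

### A.4 Evaluating a Single Block

The states reachable within the horizon form a compact set. Approximating $f$ near this set by a polynomial changes all trajectories by an arbitrarily small amount. If $f$ is $C^1$, the same is true of their Jacobians. After a translation and a cutoff, we may therefore assume that $s_1=0$ and that $f$ is smooth with compact support in $\mathbb R^n\times\mathbb R^m$.

Write $x_t=s_{t+1}$. Let $F_I(x;a)$ be the state obtained from $x$ by applying the actions in $I$, with $F_\emptyset(x;a)=x$. From now on, $\eta$ is small. Constants in error and derivative bounds may depend on $f$ and $H$, but not on $\eta$. Constants in operation counts are absolute unless indicated.

Let $K=\lceil2\log_2H\rceil$. A *block* is a dyadic interval $J=(i2^k,(i+1)2^k]$ of tokens. It is *ready* at time

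$$
\mu(J)=\max J+\lfloor|J|/2\rfloor.
$$

Write $t\ge1$ in base two with digits in $\{1,2\}$. Reading from the largest digit partitions $(0,t]$ into blocks $J_1,\dots,J_{K(t)}$, with $K(t)\le K$ and endpoints $0=\tau_0<\dots<\tau_{K(t)}=t$. Each block is at least half as long as its predecessor, and the last has length one. Hence

$$
\mu(J_i)\le\tau_{i+1}\quad(i<K(t)),\qquad\mu(J_{K(t)})=t.\tag{4}
$$

Let $\mathcal G$ consist of the points of $\eta\mathbb Z^n$ in a fixed cube containing the unit neighborhood of the range of $f$. We use two kinds of keys:

- *Block keys* $(J,y,q)$, where $J$ is a block, $y\in\mathcal G$ and $0\le q\le2mH$.
- *Path keys* $(t,i,y)$, where $1\le t<H$, $1\le i<K(t)$ and $y\in\mathcal G^i$.

Number them so that block keys with the same $(J,y)$ are consecutive. Their number is $Q=O_{f,H}(\eta^{-nK})$.

**Lemma 4.** *There are functions $E_J(x;a)=F_J(x;a)+O(\eta)$, defined for $x\in\mathcal G$ and for $x$ within $1/2$ of the range of $f$, with the following property. After three preparatory rounds of size $O(m(m+n)K)$, shared by all blocks, any token at position at least $\mu(J)$ can evaluate $E_J$ in one round. An evaluation uses $O(mnK)$ range sums at a grid point held as a label, and $O(mn^2K)$ at a general point.*

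*Proof.* Fix $J$ and $y\in\mathcal G$. Write $\kappa_q=(J,y,q)$ and set

$$
c=\sum_qe(J,\kappa_q),\qquad\lambda_q=\chi(2c+1-q),
$$

$$
E_J(y;a)=\frac{\sum_q\lambda_q\,w(J,\kappa_q)\,F_J(y;a^{\kappa_q})}{\sum_q\lambda_q\,w(J,\kappa_q)}.\tag{5}
$$

We have $c\le m|J|$, and $\lambda_q=1$ for $q=0,\dots,\lfloor2c\rfloor$. These are more than $2c$ indices, so one of them has $e(J,\kappa_q)\le1/2$. The denominator is therefore at least one, and Lemma 3 gives the error bound. At a general point $x$, softly round $x$ and average (5).

It remains to compute (5). The caller obtains the term $q=0$ by its own probe, since $\lambda_0=1$. The other terms are prepared without knowing which $y$ will be requested.

Order the claims in $J$ on the keys $(J,y,\cdot)$ by coordinate, and then by the parity of the rounded integer. For one such claim, let $c^-$ and $c^+$ be the cumulative weights just before and just after it. Define its *share* of $q\ge1$ to be

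$$
\chi(2c^++1-q)-\chi(2c^-+1-q).
$$

The shares of $q$ telescope to $\lambda_q$. Since $0\le c^+-c^-\le1$, a share is supported where $q\in[2c^-+\frac12,\,2c^-+\frac{11}4]$. So the shares of one claim fit in three slots, indexed by $q\bmod3$.

Assign the $j$-th token of $J$ a *helper* at position $\max J+\lfloor j/2\rfloor$. Blocks that are not ready by time $H-1$ can be ignored. Every helper sees all of $J$, and each token helps at most two tokens per dyadic scale. A helper proceeds as follows.

1. It copies the action assigned to it.
2. For each claim of that action on a key $(J,y,\cdot)$, it obtains $c^-$ by range sums and computes the shares.
3. For each share, it probes $J$ with $\kappa_q$. It publishes the share times $w(J,\kappa_q)\,(1,F_J(y;a^{\kappa_q}))$ at an address encoding $(J,y)$.

Each token has $O(mK)$ sending slots, and all helpers of $J$ lie at or before $\mu(J)$. Totalling their publications at $(J,y)$ gives all terms $q\ge1$ in (5). A general point requires $n+1$ such evaluations in parallel. ∎

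### A.5 Proof of Theorem 2

Rounds 1–3 are those of Lemma 4. We omit $a$ from the notation $E_J$. For a target time $t$, put

$$
X_i=(x_{\tau_1},\dots,x_{\tau_i}),\qquad I_i=(\tau_{i+1},t].
$$

**Round 4: verify the claimed paths.** For a path key $\kappa=(t,i,y)$, set $y_0=0$ and

$$
\Delta(\kappa)^2=\sum_{r=1}^i\|y_r-E_{J_r}(y_{r-1})\|^2.
$$

The maps $F_J$ are Lipschitz. Lemma 4 and induction on $r$ give a constant $C_0\ge1$ such that

$$
\|y-X_i\|\le C_0(\Delta(\kappa)+\eta),\qquad\Delta(\kappa)\le C_0(\|y-X_i\|+\eta).\tag{6}
$$

Let $\rho_i=M^i\eta$, with $M\ge1$ to be chosen, and define the acceptance weight

$$
\omega(\kappa)=\chi\left(1-\frac{\Delta(\kappa)^2}{2\rho_i^2}\right).
$$

It equals $1$ if $\Delta\le\rho_i$, and $0$ if $\Delta\ge2\rho_i$.

A token in $I_i$ that claims $(t,i,y)$ computes $\omega$ by $i$ parallel evaluations. All the required blocks are ready, by (4). Each token makes at most $2m$ claims in total, over all target times, so it performs at most $2mK$ evaluations.

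**Round 5: collect the verified paths.** For each $1\le i<K(t)$, token $t$ obtains

$$
A_i=\sum_ye(I_i,(t,i,y))\,\omega(t,i,y),\qquad Y_i=\sum_ye(I_i,(t,i,y))\,\omega(t,i,y)\,y.
$$

These are range sums at an address encoding $(t,i)$. If $A_i>0$, then (6) and convexity give

$$
\|Y_i/A_i-X_i\|\le3C_0\rho_i.\tag{7}
$$

Set $A_0=1$, and let $Y_0$ be the empty path, which ends at $x_0=0$.

**Round 6: extend each path.** Token $t$ runs one branch for each $1\le i<K(t)$, with weight $\chi(A_{i-1})$. On a branch of nonzero weight, $A_{i-1}>1/4$. The branch applies $E_{J_i}$ to the last state of $Y_{i-1}/A_{i-1}$ and appends the result. This gives $Z_i\in\mathbb R^{ni}$, which it softly rounds to paths $y\in\mathcal G^i$ with weights $\phi_{iy}$ summing to one. The rounding takes $ni+1$ slots.

By (7), every $y$ with $\phi_{iy}>0$ satisfies $\|y-X_i\|\le C_1\rho_{i-1}$, where $C_1$ is independent of $M$ and $\eta$. Fix $M=C_0(C_1+1)$, and take $\eta$ small enough that all these states are within $1/2$ of the true ones. By (6), every such $y$ has $\omega(t,i,y)=1$. The definition of $A_i$ now yields

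$$
e(I_i,(t,i,y))\le A_i\qquad\text{whenever }\chi(A_{i-1})\,\phi_{iy}>0.\tag{8}
$$

In words, every claim that could obstruct this branch's probe has already been counted as a verified path.

**Round 7: skip to the end.** Branch $i$ applies $E_{J_{i+1}}$ to the last state of $Z_i$, obtaining $\xi_i=x_{\tau_{i+1}}+O(\eta)$. In the same round, it probes $I_i$ with each key $(t,i,y)$ that it holds. Token $t$ outputs

$$
\hat x_t=\frac{\sum_{i,y}W_{iy}\,F_{I_i}(\xi_i;a^{(t,i,y)})}{\sum_{i,y}W_{iy}},\qquad W_{iy}=\chi(A_{i-1})\,\phi_{iy}\,w(I_i,(t,i,y)).\tag{9}
$$

Token $1$, the only one with $K(t)=1$, outputs $f(0,a_1)$ directly.

**Correctness.** The interval $I_{K(t)-1}$ is empty, so $A_{K(t)-1}=0$. Let $i\ge1$ be the first index with $A_i<1/2$. Then $\chi(A_{i-1})=1$. By (8), $w(I_i,(t,i,y))=1$ whenever $\phi_{iy}>0$. This branch alone contributes one to the denominator of (9).

By Lemma 3, every estimate in (9) with positive weight is $x_t+O(\eta)$. Thus $\hat x_t=x_t+O(\eta)$, uniformly in $a$.

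**Size.** Round 4 uses $O(m^2nK^2)$ range sums, and round 5 uses $O(mnK^2)$. Rounds 6 and 7 use $O(mn^2K^2)$ for evaluations and $O(mnK^2)$ for probes. The number of registers is bounded by the same total, $O((n+m)^3K^2)$. Taking $\eta$ small and applying Lemma 2 proves the theorem. ∎

### A.6 Proofs of Theorem 3 and Corollary 1

We first make the state Jacobian invertible. Before the cutoff in A.4, replace $f$ by

$$
((s,z),a)\mapsto(f(s,a)+\zeta z,\ s),\qquad\zeta>0,
$$

with $z$ initially zero. Its state Jacobian is invertible. As $\zeta\to0$, the $s$-components of its trajectories converge in $C^1$ to the original trajectories. It suffices to treat this system, which we again call $f$. Its dimension is $n'=2n$.

Let $P_t=\partial_xF_{(0,t]}(0;a)$. These matrices and their inverses are uniformly bounded, by compactness.

**A polynomial derivative bound.** Run the seven rounds above. With $p=n'K+4$, we claim that

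$$
\|\hat x_t-x_t\|=O(\eta),\qquad\|\partial_a\hat x_t\|=O(\eta^{-p}).\tag{10}
$$

At any point, the number of terms contributing to each of our sums is bounded independently of $\eta$. The denominators are at least $1/4$, and decoded actions are locally constant on the supports of their weights. We therefore obtain the following derivative bounds in turn.

- The claim weights, the probe weights and $E_J(y)$ at grid points have derivatives $O(Q/\eta)$.
- The quantities $\omega$, $A_i$ and $Y_i$ have derivatives $O(Q/\eta^2)$.
- Each soft rounding costs a further factor $O(1/\eta)$. Hence $Z_i$ has derivative $O(Q/\eta^3)$, while $\xi_i$ and $\phi_{iy}$ have derivatives $O(Q/\eta^4)$.

Substituting in (9) proves (10).

**Rounds 8–10: reduce the error while keeping the derivative bound.** In round 8, token $t$ copies its predecessor's estimate and forms $b_t=(\hat x_{t-1},a_t)$, with $\hat x_0=0$. We apply Lemma 3 to the inputs $b_t$, with a new accuracy $\eta'=\eta^{p+1}$ and a new set of $2(n'+m)H$ keys.

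In round 9, each block $J$ is probed with $2(n'+m)|J|$ distinct keys. The probes are spread over positions $\max J,\dots,\mu(J)$, with at most $4(n'+m)$ per token and scale. The claims in $J$ have total weight $(n'+m)|J|$, so at least one probe has weight one.

Each probe of positive weight decodes the actions in $J$ and its estimated starting state. It forms the degree-$(p+1)$ Taylor polynomial of $x\mapsto F_J(x;a^\kappa)$ at the decoded state, written in the monomial basis. Let $\Pi_J$ be the average of these polynomials with the probe weights. For $x$ within $O(\eta)$ of the true starting state, Taylor's theorem gives

$$
\|\Pi_J(x)-F_J(x;a)\|+\|\partial_x\Pi_J(x)-\partial_xF_J(x;a)\|=O(\eta^{p+1}).\tag{11}
$$

Let $T_\kappa$ be the coefficient vectors and $\bar T$ their weighted average. The $T_\kappa$ are locally constant and lie within $O(\eta')$ of one another. The new key set does not depend on $\eta$, so the probe weights $w_\kappa$ have derivatives $O(1/\eta')$ in $b$. Hence

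$$
\partial_b\bar T=\frac{\sum_\kappa(T_\kappa-\bar T)\,\partial_bw_\kappa}{\sum_\kappa w_\kappa}=O(1),
$$

and (10) gives $\partial_a\bar T=O(\eta^{-p})$.

In round 10, token $t$ collects the polynomials of its blocks. Let $\tilde x_t$ and $\tilde P_t$ be the value and the derivative at $0$ of $\Pi_{J_{K(t)}}\circ\dots\circ\Pi_{J_1}$. By (11) and induction over the blocks, the errors $u_t=\tilde x_t-x_t$ and $U_t=\tilde P_t-P_t$ satisfy

$$
\|(u,U)\|=O(\eta^{p+1}),\qquad\|\partial_a(u,U)\|=O(\eta^{-p}).\tag{12}
$$

In particular, $\tilde P_t$ is uniformly invertible for small $\eta$, so a smooth tokenwise map can invert it.

**Rounds 11–12: cancel the first-order error.** Token $t$ copies $\tilde x_{t-1}$, with $\tilde x_0=0$. One prefix sum then gives

$$
x_t^*=\tilde x_t+\tilde P_t\sum_{j=1}^t\tilde P_j^{-1}\big(f(\tilde x_{j-1},a_j)-\tilde x_j\big).
$$

We can write $x_t^*-x_t=\mathcal R_t(a,u,U)$, where $\mathcal R_t$ is smooth near $(u,U)=0$, does not depend on $\eta$, and vanishes when $u=0$. Since $P_j=\partial_xf(x_{j-1},a_j)P_{j-1}$ and $u_0=0$, its linear part in $(u,U)$ is

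$$
u_t+P_t\sum_{j=1}^t\big(P_{j-1}^{-1}u_{j-1}-P_j^{-1}u_j\big)=0.
$$

Thus $\mathcal R_t$ and its partial derivative in $a$ are $O(\|(u,U)\|^2)$, while its partial derivative in $(u,U)$ is $O(\|(u,U)\|)$. By (12) and the chain rule,

$$
\|x_t^*-x_t\|+\|\partial_a(x_t^*-x_t)\|=O(\eta^{2p+2})+O(\eta^{p+1}\eta^{-p})=O(\eta).
$$

Each token handles $O_{n,m}(1)$ polynomials per dyadic scale, each with at most $n'(p+2)^{n'}$ coefficients. The program therefore has twelve rounds and size $O_{n,m}(K^{2n+1})$. Taking $\eta$ small and applying Lemma 2 proves Theorem 3. ∎

*Proof of Corollary 1.* Take models from Theorem 3 with errors tending to zero. By induction on $t$ and uniform continuity on compact sets, their closed-loop states and actions converge to those of the simulator, uniformly over $\Theta$. The true Jacobians, $\partial r$ and $\partial_\theta\pi$ are uniformly continuous on the relevant compact sets. Each of the finitely many terms in (1) therefore converges uniformly to its counterpart in $\nabla_\theta J^f$. ∎
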